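# Multiple-unicast and Network Error Correction: A Short Proof of the Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Langberg and Kliewer proved that unit rate is feasible in a $k$-pair multiple-unicast network if and only if rate $k$ is feasible in an associated single-unicast network, where an adversary may corrupt one edge outside a protected set. We give a short, self-contained proof in their model, in which codes are deterministic and a message counts as correct only if it survives every admissible error. The proof covers both zero and vanishing probability of error. A pigeonhole count removes a small set of messages, and on the remaining ones each unicast terminal decodes by table lookup. An error probability $\epsilon$ becomes $3\epsilon$, where the original proof gives $6k\epsilon$. A two-pair example shows that the factor 3 cannot be replaced by a constant below 2, and recovers the known fact that network error correction capacity need not be achievable.

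## I. Introduction

Suppose that a source sends a message across a network of noiseless links, some of which an adversary can overwrite. When the links have equal capacity and any $z$ of them may be attacked, the capacity is given by a cut-set formula [4]. When capacities differ [5], or only certain links are vulnerable [6], [7], the known cut-set bounds need not be tight.

Huang, Ho, Langberg and Kliewer [2] gave a reason for the difficulty. They embedded an arbitrary $k$-pair multiple-unicast problem $\mathcal I$ in a single-source single-terminal error correction problem $\mathcal I_c$, and showed that zero-error feasibility of unit rate in $\mathcal I$ is equivalent to that of rate $k$ in $\mathcal I_c$. For vanishing error, their entropy argument lost some rate in one direction. Huang, Langberg and Kliewer [1] removed this loss, and the reduction also appears in the journal paper [3]. The proof in [1] composes two plurality estimators at each terminal. It analyzes one by repeatedly deleting pairs of messages and the other by separating small fibers from large ones, and it ends with a union bound over the terminals.

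In this paper we prove the theorem of [1] without estimators. We keep only the correctly decoded messages that have a unique preimage on each of two cuts, one at the source and one at the terminal. Almost all messages qualify. On these messages, the signal leaving each unicast terminal determines the required input *exactly*. A single set of messages serves all terminals, so no union bound over them is needed.

The construction of $\mathcal I_c$ and the easy direction are due to [2]. The local moves in our proof also have precedents. Mixing the signals of two messages and overwriting the signal that leaves the unicast network are used in [2, Lemmas 3 and 4] and [1, Lemmas 2 and 4]. Changing one coordinate of the source's output is used in the zero-error proof of [2]. Our contribution is the choice of messages, which lets these moves finish the proof with no further estimates. No earlier result is assumed. We know of no simpler earlier proof, but we have seen only the abstract of [3], so our comparisons refer to [1] and [2].

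## II. Models

We use the models of [1].

### A. Multiple-unicast Network Coding

A network is a directed graph whose edges $e$ have capacities $c_e$. In a code of length $n$, edge $e$ carries one of $2^{nc_e}$ values. We write $Q=\{0,1\}^n$ for the alphabet of a unit-capacity edge. The value on $e$ is given by a deterministic encoding function $\phi_e$, defined on all possible inputs of the tail of $e$. The inputs of a node are its incoming signals and any messages that originate there. A terminal applies a decoding function to its inputs.

As is implicit in [1], the encoding functions are assumed to determine all signals. This is automatic in an acyclic network. Our reduction treats the unicast network as a black box, so cycles operated under a causal schedule are also allowed.

An instance $\mathcal I$ consists of a network $\mathcal N$ and pairs $(s_i,t_i)$, $i=1,\dots,k$. At rate $R$, the sources hold independent messages, each uniform on $2^{nR}$ values, and $t_i$ wants the message of $s_i$. The *error probability* of a code is the probability that at least one terminal is wrong.

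### B. Single-source Single-terminal Network Error Correction

An instance $\mathcal I_c$ consists of a network, a source $s$, a terminal $t$ with decoder $\phi_t$, and a collection of edge sets. The adversary may choose one of these sets and replace the signals on it arbitrarily. At rate $R$, the message is uniform on $2^{nR}$ values. A message is *good* if it is decoded correctly under every admissible error, including no error. The *error probability* is the fraction of messages that are not good.

In both models, a rate is *feasible* if it admits codes of arbitrarily small error probability, and *feasible with zero error* if it admits a code of error probability 0. Rate $R$ is *asymptotically feasible* if $(1-\delta)R$ is feasible for every $\delta>0$. The *capacity* is the supremum of the asymptotically feasible rates.

## III. Reducing Multiple-unicast to Network Error Correction

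```
                     x_i
      a_i         --------->         b_i
 s --------> A_i             B_i --------> t
              |   --------->  ^
          z_i |      y_i      | z'_i
        ......v...............|......
        :    s_i             t_i    :
        :             N             :
        .............................
```

*Fig. 1. Branch $i$ of $\mathcal I_c$. The $k$ branches share $s$, $t$ and $\mathcal N$.*

Given $\mathcal I$, form $\mathcal I_c$ as in Fig. 1. Add to $\mathcal N$ the nodes $s,t$ and, for each $i$, nodes $A_i,B_i$ and the unit-capacity edges
$$a_i: s\to A_i,\qquad x_i,y_i: A_i\to B_i,\qquad z_i: A_i\to s_i,\qquad z'_i: t_i\to B_i,\qquad b_i: B_i\to t .$$
The edges $a_i$ and $b_i$ are protected. The adversary may corrupt at most one of the other edges, including those of $\mathcal N$.

**Theorem 1.** *Let $\mathcal I$ be any multiple-unicast problem with $k$ pairs, and let $\mathcal I_c$ be as above. Unit rate is feasible in $\mathcal I$ if and only if rate $k$ is feasible in $\mathcal I_c$. More precisely, the following hold for every length $n$ and every $\epsilon\ge0$.*

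*(i) A unit-rate code for $\mathcal I$ with error probability at most $\epsilon$ yields a rate-$k$ code for $\mathcal I_c$ of the same length with error probability at most $\epsilon$.*

*(ii) A rate-$k$ code for $\mathcal I_c$ with error probability at most $\epsilon$ yields a unit-rate code for $\mathcal I$ of the same length with error probability at most $3\epsilon$.*

We first dispose of the easy direction, following [2].

*Proof of (i).* For a message $(m_1,\dots,m_k)\in Q^k$, send $m_i$ on $a_i,x_i,y_i$ and $z_i$. Run the unicast code in $\mathcal N$, with $t_i$ sending its estimate on $z'_i$, and let $B_i$ take a majority vote. Suppose that the unicast code is correct on this message. An error on some $x_j$ or $y_j$ leaves all other inputs of the nodes $B_i$ correct. Any other error leaves every $x_i$ and $y_i$ correct. In both cases each $B_i$ outputs $m_i$, so the message is good. ∎

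For (ii), fix a rate-$k$ code of length $n$ for $\mathcal I_c$ with error probability at most $\epsilon$. Its message set $\mathcal M$ has size $2^{kn}=|Q^k|$. Write $e(m)$ for the signal on edge $e$ when $m$ is sent and no error occurs, and put
$$\mathbf a(m)=(a_1(m),\dots,a_k(m)),\qquad \mathbf b(m)=(b_1(m),\dots,b_k(m)).$$

We use two maps from $Q^k$ to $\mathcal M$. The first is the decoder $\phi_t$. The second is $F$, where $F(\alpha)$ is the output of $t$ when an arbitrary word $\alpha$ is placed on $a_1,\dots,a_k$ and no error occurs. Every good message satisfies
$$F(\mathbf a(m))=\phi_t(\mathbf b(m))=m. \tag{1}$$
Call a good message $m$ **rigid** if $\mathbf a(m)$ is its only preimage under $F$ and $\mathbf b(m)$ is its only preimage under $\phi_t$.

**Lemma 1.** *At least $(1-3\epsilon)2^{kn}$ messages are rigid.*

*Proof.* By (1), each good message has a preimage under $F$. Choosing one for each leaves at most $\epsilon2^{kn}$ words of $Q^k$ unused, so at most $\epsilon2^{kn}$ good messages have a second preimage. The same holds for $\phi_t$. At most $\epsilon 2^{kn}$ further messages are not good. ∎

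The next lemma provides the unicast decoders.

**Lemma 2.** *If $m,m'$ are rigid and $z'_i(m)=z'_i(m')$, then $a_i(m)=a_i(m')$.*

Its proof rests on the observation that, on rigid messages, every node $B_j$ must correct one error by itself.

**Lemma 3.** *Let $m$ be rigid. On any input triple that agrees with $(x_j(m),y_j(m),z'_j(m))$ in at least two positions, $B_j$ outputs $b_j(m)$.*

*Proof.* When $m$ is sent, the adversary can present this triple to $B_j$ by corrupting at most one of $x_j,y_j,z'_j$. Since $m$ is good, the word that then reaches $t$ decodes to $m$. Since $m$ is rigid, that word is $\mathbf b(m)$. ∎

*Proof of Lemma 2.* The triple $(x_i(m),y_i(m'),z'_i(m))$ satisfies the hypothesis of Lemma 3 for both $m$ and $m'$. Hence $b_i(m)=b_i(m')$.

Let $\alpha$ be $\mathbf a(m)$ with its $i$-th entry replaced by $a_i(m')$, and run the network on $\alpha$ without errors. The signals on $x_j$ and $y_j$ depend only on the signal on $a_j$. So Lemma 3 gives the output of every $B_j$, whatever arrives from $\mathcal N$:

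- For $j\ne i$, node $B_j$ receives $x_j(m)$ and $y_j(m)$, and outputs $b_j(m)$.
- Node $B_i$ receives $x_i(m')$ and $y_i(m')$, and outputs $b_i(m')=b_i(m)$.

Thus $t$ receives $\mathbf b(m)$, and $F(\alpha)=m$. Since $m$ is rigid, $\alpha=\mathbf a(m)$. Comparing $i$-th entries gives $a_i(m')=a_i(m)$. ∎

*Proof of Theorem 1(ii).* In $\mathcal I$, let $s_i$ hold the message $\alpha_i\in Q$. It computes $\phi_{z_i}(\alpha_i)$ and treats the result as the signal on $z_i$. All edges of $\mathcal N$ keep their encoding functions. Terminal $t_i$ computes the signal $\zeta$ that it would send on $z'_i$. It outputs $a_i(m)$ for a rigid $m$ with $z'_i(m)=\zeta$, or a fixed value if there is no such $m$. By Lemma 2, the choice of $m$ does not matter.

If $(\alpha_1,\dots,\alpha_k)=\mathbf a(m)$ for a rigid $m$, then every $t_i$ computes $z'_i(m)$ and outputs $a_i(m)=\alpha_i$. By (1), distinct rigid messages give distinct words $\mathbf a(m)$. So by Lemma 1, all terminals are correct on at least $(1-3\epsilon)2^{kn}$ of the $2^{kn}$ equally likely message tuples.

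This proves (ii). Letting $\epsilon\to0$ in (i) and (ii) gives the equivalence. ∎

Taking $\epsilon=0$ recovers the zero-error theorem of [2].

**Corollary 1.** *For $\mathcal I$ and $\mathcal I_c$ as in Theorem 1, unit rate is feasible with zero error in $\mathcal I$ if and only if rate $k$ is feasible with zero error in $\mathcal I_c$.*

## IV. Unachievability of Capacity and the Loss in Error Probability

The proof of Theorem 1 is complete, and it is natural to ask how far the factor 3 can be lowered. We obtain a lower bound by adding one edge to the two-pair case of the example in [1, Theorem 2]. The flag bit in the code below is taken from that example.

Let $k=2$, and let $\mathcal N$ consist of the unit-capacity edges
$$(s_1,C),\quad (s_2,C),\quad (C,D),\quad (D,t_1),\quad (D,t_2),\quad (s_2,t_1).$$

**Theorem 2.** *For this network and every $n\ge 1$, each unit-rate code of length $n$ for $\mathcal I$ has error probability at least $1-2^{-n}$, while $\mathcal I_c$ has a rate-2 code of length $n$ with error probability at most $1/2$. Hence the factor 3 in Theorem 1(ii) cannot be replaced by a constant smaller than 2.*

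*Proof.* In $\mathcal I$, consider two correctly decoded message pairs that give the same signal on $(C,D)$. Terminal $t_2$ sees the same input for both, so their second messages agree. Then $t_1$ also sees the same inputs, so their first messages agree. Therefore at most $2^n$ of the $2^{2n}$ pairs are decoded correctly.

In $\mathcal I_c$, let the message be $(m_1,m_2)\in Q^2$, and send $m_i$ on $a_i,x_i,y_i,z_i$ and on the edges leaving $s_i$. Node $C$ sends the bitwise xor of its inputs, and $D$ forwards it. Node $t_1$ sends the xor of its inputs, and $t_2$ forwards its input. Without errors, $z'_1$ carries $m_1$ and $z'_2$ carries $m_1\oplus m_2$.

Node $B_1$ takes a majority vote. Node $B_2$ forwards the common value of $x_2$ and $y_2$ if they agree. Otherwise it forwards the signal on $z'_2$ with its last bit set to 1. On receiving $(\beta_1,\beta_2)$, the terminal outputs $\hat m_1=\beta_1$. If $\beta_2$ ends in 0, it outputs $\hat m_2=\beta_2$. Otherwise $\hat m_2$ is $\beta_1\oplus\beta_2$ with its last bit set to 0.

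Suppose that $m_2$ ends in 0. As in the proof of Theorem 1(i), $\beta_1=m_1$ under every admissible error. If $x_2$ and $y_2$ are intact, then $\beta_2=m_2$. If one of them is altered, then they disagree and $z'_2$ is intact. In that case $\beta_2$ ends in 1, and $\beta_1\oplus\beta_2$ agrees with $m_2$ in the first $n-1$ bits. Either way $\hat m_2=m_2$, so at least half of the messages are good.

Finally, if Theorem 1(ii) holds with a factor $c$, then $c/2\ge1-2^{-n}$ for every $n$, and so $c\ge2$. ∎

The same example gives the unachievability result of [1, Corollary 2], with an explicit bound.

**Corollary 2.** *The problem $\mathcal I_c$ of Theorem 2 has capacity 2, but each of its rate-2 codes has error probability at least $1/6$.*

*Proof.* Restricting the code above to messages with $m_2$ ending in 0 gives zero error at rate $2-1/n$. So rate 2 is asymptotically feasible. The terminal can receive only $2^{2n}$ words, so a code of rate $R>2$ has error probability at least $1-2^{(2-R)n}\ge 1-2^{2-R}>0$. Hence the capacity is 2. By Theorems 1(ii) and 2, the error probability $\epsilon$ of a rate-2 code satisfies $3\epsilon\ge1-2^{-n}\ge1/2$. ∎

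## V. Concluding Remarks

At rate $k$, the cuts $\{a_i\}$ and $\{b_i\}$ each carry exactly as many words as there are messages. A code with small error probability therefore has few spare words on either cut, and the messages that use no spare word behave as they would in a zero-error code. The whole reduction follows from this fact.

The count needs the rate to be exactly $k$. Like [1], we reduce feasibility of a rate and make no claim about reducing the computation of capacity. The best constant in Theorem 1(ii) lies between 2 and 3, and we have not determined it.
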